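\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{define}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\Ex}{{\rm E}}
\newcommand{\LM}{L^{\rm M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Fin}{\mathcal{F}_{\rm in}}
\newcommand{\Fout}{\mathcal{F}_{\rm out}}
\newcommand{\ams}{\alpha_{\rm ms}}
\newcommand{\aloc}{\alpha_{\rm loc}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Convergence Rate and Step-Size Range of Randomized Matrix Weighted Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the leaderless randomized matrix weighted consensus algorithm of Le-Phan, Trinh and Nguyen on $n\ge3$ agents with states in $\mathbb{R}^d$, under their null space condition. Their bound on the $\epsilon$-consensus time requires a step size $\alpha<1/a$, where $a$ is the largest norm of a weight, and it can be too large by an unbounded factor. We introduce a sparse local Laplacian of order $nd(d+1)/2$. For every $\alpha\le1/a$, its smallest eigenvalue and the spectral gap of the expected Laplacian determine the mean-square rate within a factor $1+O(\sqrt\xi+\xi)$. They also determine the $\epsilon$-consensus time, for $\epsilon\le1/(nd)$, within a factor $O(1+\xi)$. The parameter $\xi$ compares single expected weights with expected degrees. It is at most one on every scalar weighted network, and the rate is asymptotically exact as $\xi\to0$. Furthermore, we give a necessary and sufficient condition on the weights for consensus to persist at and slightly beyond $\alpha=1/a$, and we bound the mean-square stability threshold from both sides. The results are applied to bearing-based network localization and illustrated by examples.
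\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsensus} algorithms let a network of agents agree on a value through local exchanges. In a matrix weighted network \cite{THM}, the states are vectors and each link carries a positive semi-definite matrix. A link may therefore couple different coordinates or ignore some of them, as happens with bearing measurements \cite{ZZ}.

Le-Phan, Trinh and Nguyen \cite{LTN} adapted the randomized gossip protocol of Boyd \emph{et al.} \cite{BGPS} to such networks. Let $a$ be the largest norm of a weight. For step sizes $\alpha<1/a$, their main theorem \cite[Thm.~3]{LTN} states that the agents reach the average in expectation if and only if the expected Laplacian has only the consensus vectors in its null space. It also bounds the $\epsilon$-consensus time by
\begin{equation}\label{old}
K(\epsilon)=\frac{3\log(1/\epsilon)}{-\log(1-h)},
\end{equation}
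where $1-h$ is the worst expected contraction of the squared error in one time slot.

The true mean-square rate $g$ can be much larger than $h$. It is the spectral gap of an operator on $nd\times nd$ matrices \cite{BGPS,FZ}, \cite[Lem.~5]{LTN}, whose dimension is quadratic in the number of agents. The same operator appears in the analysis of the randomized Kaczmarz method \cite{AWL,ACHLR}, and it gives the largest stable step of the least-mean-squares algorithm \cite{DB}. Let $\lambda$ be the spectral gap of the expected Laplacian. The standard estimates for arbitrary networks are
\begin{equation}\label{known}
2\alpha\lambda(1-\alpha a)\le h\le g\le2\alpha\lambda,
\end{equation}
see \cite{BGPS,FZ,MSW} for the scalar case. The two ends of \eqref{known} differ by a factor of two for ordinary averaging, and by an unbounded factor as $\alpha$ approaches the \emph{critical step size} $1/a$.

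For ordinary scalar averaging, the second moment can be represented by two coupled random walks \cite{AL}. Sharp results have been obtained on tori \cite{Sau}, on hypercubes and complete bipartite graphs \cite{CQS23}, and on random regular graphs \cite{CQS26}. For equal scalar weights at the critical step size, the algorithm is the interchange process, whose spectral gap equals that of a single random walk \cite{CLR}. Faster algorithms with additional registers and a common clock are also known \cite{Even}. Here the algorithm of \cite{LTN} is left unchanged.

We make three contributions, all for $n\ge3$ and under the null space condition. First, we define a local Laplacian, with smallest eigenvalue $\gamma$, and a parameter $\xi$ that is computed from the weights around single agents. For all $\alpha\le1/a$ we prove
\[
\frac{\min\{2\alpha\lambda,\gamma\}}{(1+7\sqrt\xi)^2}\le g\le\frac{n}{n-2}\min\{2\alpha\lambda,\gamma\}.
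\]
When $\xi$ is bounded, which includes all scalar weighted networks, this gives the order of the $\epsilon$-consensus time for $\epsilon\le1/(nd)$. When $\xi\to0$, it gives the leading constant of $g$, whatever the global shape of the network. The linear growth of the factor in $\xi$ cannot be improved. Second, we decide exactly when the restriction $\alpha<1/a$ is necessary, and we use the local Laplacian to estimate how far it can be exceeded. Lastly, we show that the rate of bearing-based localization does not degenerate at the critical step size. The main new tool is Lemma~\ref{lem:dec}, which splits a symmetric matrix into a block diagonal part and a part controlled by the expected Laplacian. We are not aware of an earlier reduction of this kind for matrix weighted networks.

Section~\ref{sec:prel} fixes the model. Section~\ref{sec:main} treats step sizes up to the critical one, and Section~\ref{sec:beyond} treats larger ones. Section~\ref{sec:NL} concerns localization. Examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:con} lists open questions. The longer proofs are in the appendices.

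\section{Preliminaries and problem formulation}\label{sec:prel}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\fn{\cdot}$ for the Frobenius norm, and $\langle X,X'\rangle=\tr(X^\top X')$. Logarithms are natural.

\subsection{The protocol and the expected graph}
Each agent $i\in V=\{1,\dots,n\}$ has a state $x_i\in\mathbb{R}^d$. In each time slot, independently of the past, a uniformly chosen agent $i$ contacts an agent $j\ne i$ with probability ${\rm P}_{ij}$. The two agents update by
\begin{equation}\label{alg}
\begin{aligned}
x_i(k+1)&=x_i(k)-\alpha A_{ij}\big(x_i(k)-x_j(k)\big),\\
x_j(k+1)&=x_j(k)-\alpha A_{ij}\big(x_j(k)-x_i(k)\big),
\end{aligned}
\end{equation}
and the other agents keep their states. Here $\alpha>0$ and $A_{ij}=A_{ij}^\top\succeq0$. The weights $A_{ij}$ and $A_{ji}$ may differ. We set $A_{ij}=0$ when ${\rm P}_{ij}=0$, and we put $p_{ij}={\rm P}_{ij}/n$ and $a=\max_{i,j}\|A_{ij}\|$.

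Let $b_{ij}=e_i-e_j\in\mathbb{R}^n$ and $L_{ij}=b_{ij}b_{ij}^\top\otimes A_{ij}$. Following \cite{LTN}, the expected weights, degrees and Laplacian are
\[
M_{ij}=p_{ij}A_{ij}+p_{ji}A_{ji},\qquad D_i=\sum_{j\ne i}M_{ij},\qquad \LM=\sum_{i,j}p_{ij}L_{ij}=\sum_{i<j}b_{ij}b_{ij}^\top\otimes M_{ij}.
\]
Every vector in ${\rm null}(\LM)$ is fixed by \eqref{alg}. The null space condition below is therefore necessary for consensus at any step size.

\begin{assume}\label{as}
$n\ge3$ and ${\rm null}(\LM)={\rm range}(\mathbf 1_n\otimes I_d)$.
\end{assume}

Assumption~\ref{as} is in force everywhere except in Section~\ref{sec:NL}. It implies $D_i\succ0$, since $D_iv=0$ gives $e_i\otimes v\in{\rm null}(\LM)$. Let $\lambda$ be the smallest positive eigenvalue of $\LM$, and let $\Pi_0=\frac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_d$ and $\Pi=I-\Pi_0$. The average is conserved. The error $y(k)=\Pi x(k)$ obeys $y(k+1)=W(k)y(k)$, where $W(k)$ equals $W_{ij}=I-\alpha L_{ij}$ with probability $p_{ij}$. In \eqref{old}, $1-h$ is the largest eigenvalue of $\Ex[W(k)^2]$ on ${\rm range}(\Pi)$.

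\begin{define}[\cite{BGPS,LTN}]
For $0<\epsilon<1$, the \emph{$\epsilon$-consensus time} is
\[
T(\epsilon)=\sup_{y(0)\ne0}\ \inf\big\{k:\ {\rm P}\big(\|y(k)\|\ge\epsilon\|y(0)\|\big)\le\epsilon\big\}.
\]
\end{define}

\subsection{The mean-square rate}
For a symmetric $nd\times nd$ matrix $X$, let $\mathcal T(X)=\sum_{i,j}p_{ij}W_{ij}XW_{ij}$ and
\[
\cF(X)=2\tr(X\LM X),\qquad \cQ(X)=\sum_{i,j}p_{ij}\tr(XL_{ij}XL_{ij}).
\]
The quadratic forms $\cF$ and $\cQ$ are nonnegative, and
\[
\cE(X):=\langle X,X-\mathcal T(X)\rangle=\alpha\cF(X)-\alpha^2\cQ(X).
\]
Let $\mathbb S$ be the space of symmetric matrices with $X=\Pi X\Pi$. The \emph{mean-square rate} is
\[
g=\min_{0\ne X\in\mathbb S}\frac{\cE(X)}{\fn X^2}.
\]
The next lemma collects standard facts; compare \cite{BGPS,FZ}.

\begin{lemma}\label{lem:ms}
For every $\alpha>0$, we have $g\le\min\{2\alpha\lambda,\frac1{n-1}\}$ and
\begin{equation}\label{ms}
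(1-g)^k\le\max_{\|y(0)\|=1}\Ex\|y(k)\|^2\le\sqrt{nd}\,(1-g)^k .
\end{equation}
The error tends to zero in mean square from every initial state if and only if $g>0$. In that case it also tends to zero almost surely, and
\begin{equation}\label{Tg}
T(\epsilon)\le\left\lceil\frac{3\log(1/\epsilon)+\frac12\log(nd)}{g}\right\rceil .
\end{equation}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:ms}.

The problem is thus to evaluate $g$ by means of matrices that have the size and sparsity of the network.

\section{Randomized matrix weighted consensus up to the critical step size}\label{sec:main}

\subsection{The local Laplacian}
Let $\mathbb D$ be the space of matrices $Y={\rm blkdiag}(Y_1,\dots,Y_n)$ with symmetric $d\times d$ blocks. The covariance of a state with uncorrelated agents lies in $\mathbb D$. For $Y\in\mathbb D$, direct expansion gives $\cF(Y)=2\sum_i\tr(Y_iD_iY_i)$ and
\begin{equation}\label{local}
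\begin{aligned}
\cE(Y)=\alpha\sum_{i,j}p_{ij}\Big[&\tr\big((Y_i-Y_j)A_{ij}(Y_i-Y_j)\big)\\
&+\tr\big((Y_i+Y_j)A_{ij}(Y_i+Y_j)(I_d-\alpha A_{ij})\big)\Big].
\end{aligned}
\end{equation}
The first term describes the transport of variance between neighbors, and the second describes its dissipation.

\begin{define}
The \emph{local Laplacian} is the self-adjoint operator on $\mathbb D$ with quadratic form \eqref{local}. We denote its smallest eigenvalue by $\gamma$, and we put
\[
m=\min\{2\alpha\lambda,\gamma\}.
\]
\end{define}

The local Laplacian has order $nd(d+1)/2$, and it couples only agents that are adjacent in the expected graph.

\begin{define}
The \emph{dominance ratio} of the network is
\[
\xi=\max_{i\ne j}\|M_{ij}\|\,\|D_i^{-1}\| .
\]
We put $C_\xi=(1+7\sqrt\xi)^2$.
\end{define}

Since $\|D_i\|\le(n-1)\max_j\|M_{ij}\|$, we have $\xi\ge1/(n-1)$. Since $M_{ij}\preceq D_i$, the ratio $\xi$ is at most the largest condition number of a degree matrix. In particular, $\xi\le1$ for scalar weights. Individual weights may be singular. The ratio is small when every agent has many neighbors of comparable influence, and these neighbors together observe all directions evenly.

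To compare $g$ with $m$, write $X_{ij}=X_{ji}^\top$ for the $d\times d$ blocks of $X$, and split $\cF=\Fout+\Fin$, where
\begin{align*}
\Fout(X)&=2\sum_{i<j}\ \sum_{l\notin\{i,j\}}\fn{(X_{li}-X_{lj})M_{ij}^{1/2}}^2,\\
\Fin(X)&=2\sum_i\sum_{j\ne i}\fn{(X_{ii}-X_{ij})M_{ij}^{1/2}}^2 .
\end{align*}
The form $\Fout$ does not involve the diagonal blocks. Put
\[
S_{ij}=(X_{ii}-X_{ij})+(X_{jj}-X_{ji}),\qquad N_{ij}=(X_{ii}-X_{ij})-(X_{jj}-X_{ji}).
\]
The parallelogram identity gives $\Fin(X)=\sum_{i<j}\big(\fn{S_{ij}M_{ij}^{1/2}}^2+\fn{N_{ij}M_{ij}^{1/2}}^2\big)$. Moreover,
\[
\cQ(X)=\sum_{i,j}p_{ij}\fn{A_{ij}^{1/2}S_{ij}A_{ij}^{1/2}}^2\le a\sum_{i<j}\fn{S_{ij}M_{ij}^{1/2}}^2 .
\]
Consequently,
\begin{equation}\label{in}
\Fin(X)-\frac1a\cQ(X)\ge\sum_{i<j}\fn{N_{ij}M_{ij}^{1/2}}^2\ge0 .
\end{equation}

\begin{lemma}\label{lem:dec}
Every $X\in\mathbb S$ can be written as $X=Y+Z$, with $Y\in\mathbb D$, in such a way that
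\begin{align}
\Fin(Z)&\le8\xi\Big(\cF(X)-\frac1a\cQ(X)\Big),\label{dec1}\\
\fn X^2&\le\min\big\{2,(1+\sqrt\xi)^2\big\}\big(\fn{\Pi Z}^2+\fn Y^2\big).\label{dec2}
\end{align}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:dec}.

The matrix $Z$ is obtained by replacing each diagonal block of $X$ with a symmetrized weighted mean of neighboring blocks. Filling in a value by the mean of its neighbors is the idea behind electrical network reduction, which is also used in \cite{CLR}. The content of \eqref{dec1} is that, even for singular and non-commuting weights, the cost of this replacement is controlled by $\cE$ at the critical step size.

\subsection{Convergence rate of the second moment}
\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as}, for every $0<\alpha\le1/a$,
\begin{equation}\label{rate}
\frac{m}{C_\xi}\le g\le\frac n{n-2}\,m .
\end{equation}
\end{theorem}

\emph{Proof:} By \eqref{in}, the form $\cE_{\rm in}=\alpha\Fin-\alpha^2\cQ$ is nonnegative. Hence $\cE=\alpha\Fout+\cE_{\rm in}$ is nonnegative, and $\gamma\ge0$.

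We begin with the upper bound. Let $Y\in\mathbb D$. Since $L_{ij}=\Pi L_{ij}\Pi$, we have
\begin{equation}\label{proj}
\cQ(\Pi Y\Pi)=\cQ(Y),\qquad \cF(\Pi Y\Pi)\le\cF(Y).
\end{equation}
Since $\fn{\Pi_0Y}^2=\fn Y^2/n$, we also have
\begin{equation}\label{proj2}
\fn{\Pi Y\Pi}^2=\fn Y^2-2\fn{\Pi_0Y}^2+\fn{\Pi_0Y\Pi_0}^2\ge\Big(1-\frac2n\Big)\fn Y^2 .
\end{equation}
Taking for $Y$ an eigenvector for $\gamma$ gives $g\le\frac n{n-2}\gamma$. Lemma~\ref{lem:ms} gives $g\le2\alpha\lambda$. This part of the proof is valid for every $\alpha$ with $\gamma\ge0$.

For the lower bound, let $X\in\mathbb S$, put $e=\cE(X)$, and write $X=Y+Z$ as in Lemma~\ref{lem:dec}. As $\alpha\le1/a$, inequality \eqref{dec1} gives $\cE_{\rm in}(Z)\le\alpha\Fin(Z)\le8\xi e$. We have $\Fout(Z)=\Fout(X)$ and $\Fout(Y)=0$. By the triangle inequality for the seminorm $\cE_{\rm in}^{1/2}$,
\begin{align*}
\alpha\cF(Z)+\cE(Y)&\le\alpha\Fout(X)+8\xi e+\Big(\sqrt{\cE_{\rm in}(X)}+\sqrt{8\xi e}\Big)^2\\
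&\le\big(1+2\sqrt{8\xi}+16\xi\big)e\le(1+4\sqrt\xi)^2e .
\end{align*}
On the other hand, $\LM\succeq\lambda\Pi$ and the definition of $\gamma$ give
\begin{equation}\label{low}
\alpha\cF(Z)+\cE(Y)\ge m\big(\fn{\Pi Z}^2+\fn Y^2\big).
\end{equation}
Put $s=\sqrt\xi$. Then \eqref{dec2} yields $m\fn X^2\le\min\{2,(1+s)^2\}(1+4s)^2e$. For $s\le\frac12$ we have $(1+s)(1+4s)\le1+7s$, and for $s\ge\frac12$ we have $\sqrt2(1+4s)\le1+7s$. Thus $m\fn X^2\le C_\xi\,\cE(X)$. \done

Because $1/n\le\xi$, Theorem~\ref{thm:rate} shows that $g=(1+O(\sqrt\xi))\,m$ as $\xi\to0$. The implied constant is absolute.

\subsection{Upper and lower bounds of the $\epsilon$-consensus time}
\begin{theorem}\label{thm:time}
Let Assumption~\ref{as} hold and let $0<\alpha\le1/a$. The agents reach the average in mean square from every initial state if and only if $\gamma>0$. In that case they also reach it almost surely, and for $0<\epsilon<\frac12$,
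\begin{equation}\label{time}
\Big(1-\frac2n\Big)^2\,\frac{\log\frac1{2\epsilon}}{m}\ \le\ T(\epsilon)\ \le\ \left\lceil C_\xi\,\frac{3\log\frac1\epsilon+\frac12\log(nd)}{m}\right\rceil .
\end{equation}
In particular, there are absolute constants $c_1,c_2>0$ such that, for $\epsilon\le1/(nd)$,
\[
c_1\Big(\frac1{\alpha\lambda}+\frac1\gamma\Big)\log\frac1\epsilon\ \le\ T(\epsilon)\ \le\ c_2(1+\xi)\Big(\frac1{\alpha\lambda}+\frac1\gamma\Big)\log\frac1\epsilon .
\]
\end{theorem}

\emph{Proof:} The convergence statements and the upper bound follow from Lemma~\ref{lem:ms} and Theorem~\ref{thm:rate}.

Since $\|L_{ij}\|\le2a$, each $W_{ij}$ has norm at most one, so $\|y(k)\|$ is nonincreasing. At $k=T(\epsilon)$, every unit vector $y(0)$ therefore satisfies ${\rm P}(\|y(k)\|\ge\epsilon)\le\epsilon$. It follows that $\Ex\|y(k)\|^2\le\epsilon+\epsilon^2\le2\epsilon$, and \eqref{ms} gives $(1-g)^{T(\epsilon)}\le2\epsilon$. Using $g\le1/(n-1)$ and \eqref{rate},
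\[
-\log(1-g)\le\frac g{1-g}\le\Big(\frac n{n-2}\Big)^2m .
\]
This proves the lower bound in \eqref{time}.

Now let $\epsilon\le1/(nd)$, so that $\epsilon\le\frac13$. Then $\log(nd)\le\log\frac1\epsilon\le3\log\frac1{2\epsilon}$. Also $C_\xi/m\ge1/g\ge2$, so rounding up costs at most a factor of two. The last statement follows. \done

\begin{remark}\label{rem:explicit}
Let $d_{\min}=\min_i\lambda_{\min}(D_i)$. From $\cQ\le a\cF$ and the formula for $\cF$ on $\mathbb D$, we get $\gamma\ge2\alpha(1-\alpha a)d_{\min}$. Hence, for $\alpha<1/a$ and $\epsilon<\frac12$,
\[
T(\epsilon)=O\left((1+\xi)\Big(\frac1{\alpha\lambda}+\frac1{\alpha(1-\alpha a)d_{\min}}\Big)\log\frac{nd}\epsilon\right).
\]
In \eqref{known}, the factor $1-\alpha a$ multiplies the spectral gap of the whole network. Here it multiplies only a local degree.
\end{remark}

\begin{remark}
By \eqref{known} and \eqref{rate}, $m\ge(1-2/n)h$. So, for bounded $\xi$ and $\epsilon\le1/(nd)$, the upper bound in \eqref{time} is never worse in order than \eqref{old}. If $\alpha a$ stays away from one, the lower bound in \eqref{time} shows that \eqref{old} already has the right order. In that range the gain is in the leading constant of the rate, for small $\xi$.
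\end{remark}

\section{Randomized matrix weighted consensus beyond the critical step size}\label{sec:beyond}
Define two thresholds by
\[
\frac1\ams=\max_{0\ne X\in\mathbb S}\frac{\cQ(X)}{\cF(X)},\qquad \frac1\aloc=\max_{0\ne Y\in\mathbb D}\frac{\cQ(Y)}{\cF(Y)} .
\]
Then $g>0$ if and only if $\alpha<\ams$, and $\gamma>0$ if and only if $\alpha<\aloc$. Thus $\ams$ is the mean-square stability threshold. Its variational description is that of \cite{DB}. For $\alpha<\ams$, the definition gives
\begin{equation}\label{gms}
g\ge2\alpha\lambda(1-\alpha/\ams),
\end{equation}
which can be inserted in \eqref{Tg}. By \eqref{in}, \eqref{proj} and \eqref{proj2}, we have $1/a\le\ams\le\aloc$.

\subsection{When the critical step size can be exceeded}
\begin{define}
A nonzero subspace $U\subseteq\mathbb{R}^d$ is \emph{lossless} if every weight $A_{ij}$ maps $U$ into itself and has no eigenvalues on $U$ other than $0$ and $a$.
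\end{define}

This property depends only on the set of weights, and not on where they are placed in the network.

\begin{theorem}\label{thm:crit}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item If a lossless subspace exists, then there is an initial error $y(0)\ne0$ such that $\|y(k)\|\ge\|y(0)\|$ for every $\alpha\ge1/a$, every $k$ and every sequence of updates.
\item If no lossless subspace exists, then $\ams>1/a$. The agents reach the average in mean square and almost surely for every $\alpha<\ams$, and in particular for $\alpha=1/a$.
\end{enumerate}
\end{theorem}

\emph{Proof:} 1) Let $U$ be lossless. The space $\mathbf 1_n^\perp\otimes U$ is invariant under every $L_{ij}$, and the eigenvalues of $L_{ij}$ on it lie in $\{0,2a\}$. The eigenvalues of the symmetric matrix $W_{ij}$ on it therefore lie in $\{1,1-2\alpha a\}$ and have modulus at least one. Any nonzero $y(0)$ in this space will do.

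2) Suppose that $\ams=1/a$, and take $\alpha=1/a$. Then $g=0$, so $\gamma=0$ by Theorem~\ref{thm:rate}. Hence there is a nonzero $Y\in\mathbb D$ for which all the nonnegative terms in \eqref{local} vanish.

The first terms give $A_{ij}(Y_i-Y_j)=0$ for all $i,j$. For each $v\in\mathbb{R}^d$, the vector with blocks $Y_iv$ thus lies in ${\rm null}(\LM)$. By Assumption~\ref{as}, all $Y_i$ are equal to one matrix $Y_0\ne0$.

The second terms now give $(aI_d-A_{ij})Y_0A_{ij}=0$. Work in an orthonormal eigenbasis of $A_{ij}$, with eigenvalues $\mu_1,\dots,\mu_d$. Since $Y_0$ is symmetric, a nonzero entry $(Y_0)_{rs}$ forces $(a-\mu_r)\mu_s=(a-\mu_s)\mu_r=0$, that is, $\mu_r=\mu_s\in\{0,a\}$. So $Y_0$ commutes with $A_{ij}$, and its range lies in the sum of the eigenspaces for $0$ and $a$. Therefore ${\rm range}(Y_0)$ is lossless, contrary to the hypothesis. The convergence statement follows from Lemma~\ref{lem:ms}. \done

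For example, suppose that all nonzero weights are positive definite. Then the restriction $\alpha<1/a$ is necessary exactly when these weights have a common eigenvector with eigenvalue $a$.

\subsection{The largest stable step size}
\begin{theorem}\label{thm:step}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item The thresholds satisfy
\[
\frac1{C_\xi}\Big(a-\frac1\aloc\Big)\le a-\frac1\ams\le a-\frac1\aloc .
\]
\item Let $1/a\le\alpha<\aloc$, and suppose that $\delta:=32\sqrt{\xi a\alpha}\,/(1-\alpha/\aloc)$ is less than one. Then
\[
(1-\delta)\,m\le g\le\frac n{n-2}\,m .
\]
\item Along any sequence of networks with $\xi a\aloc\to0$, we have $\ams/\aloc\to1$.
\end{enumerate}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:step}.

For $\alpha>1/a$, a single update can increase the error. In this range we obtain the upper bound \eqref{Tg} on $T(\epsilon)$, but we claim no lower bound on it.

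\section{Application in bearing-based network localization}\label{sec:NL}
\subsection{Problem formulation}
Let $d\ge2$. In the localization algorithm of \cite[Sec.~V]{LTN}, the agents are divided into beacons, which know their positions, and $n_f\ge1$ followers. The weight of a link is $A_{ij}=I_d-u_{ij}u_{ij}^\top$, where $u_{ij}$ is the unit bearing vector, so $a=1$. A selected follower updates its position estimate by \eqref{alg}, while a selected beacon does not update. The stacked error of the followers is multiplied by $I-\alpha L^f_{ij}$, where $L^f_{ij}$ is the principal submatrix of $L_{ij}$ indexed by the followers.

We assume that the smallest eigenvalue $\lambda_f$ of $\sum_{i,j}p_{ij}L^f_{ij}$ is positive. This is the localizability condition of \cite{ZZ}, and it implies $D_i\succ0$ for every follower. Define $\xi_f$ like $\xi$, with $i$ ranging over the followers only. Identify a matrix on the follower coordinates with its extension by zeros. Let $g_f$ be the minimum of $\cE(X)/\fn X^2$ over the nonzero symmetric matrices of this kind.

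For such $X$, replacing $L_{ij}$ by $L_{ij}^f$ does not change $\cF(X)$ or $\cQ(X)$. The proof of Lemma~\ref{lem:ms} therefore shows that \eqref{ms} and \eqref{Tg} hold for the localization error, with $g_f$ and $n_f$ in place of $g$ and $n$.

\subsection{Convergence rate}
\begin{theorem}\label{thm:NL}
If $\lambda_f>0$, then for every $0<\alpha\le1$,
\[
\frac{\alpha\lambda_f}{(1+7\sqrt{\xi_f})^2}\le g_f\le2\alpha\lambda_f .
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:NL}.

Suppose that some follower is adjacent to no beacon. At $\alpha=1$, an error supported on that follower keeps its norm during the first time slot. The one-step bound of \cite{LTN} on the convergence time then tends to infinity as $\alpha\uparrow1$, whereas the bound given by Theorem~\ref{thm:NL} stays finite.

\begin{remark}
Let $p_{ff}$ be the probability of selecting two followers, and $p_{fb}$ that of selecting a follower and a beacon. For the identity matrix on the followers,
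\[
\cE(I)=\alpha(d-1)\big[4(1-\alpha)p_{ff}+(2-\alpha)p_{fb}\big].
\]
Mean-square convergence from all initial states thus requires $\alpha<1+p_{fb}/(4p_{ff}+p_{fb})$. The range stated in \cite[Thm.~8]{LTN} extends to $\alpha<2$ when the expected degrees are small, so it has to be reduced if $p_{ff}>0$.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Identity weights}
Let $A_{ij}=I_d$ whenever ${\rm P}_{ij}>0$, on any connected network, and let $0<\alpha<1$. Then $a=1$, $\xi\le1$, $d_{\min}\ge1/n$ and $h=2\alpha(1-\alpha)\lambda$. Remark~\ref{rem:explicit} and the test matrix $Y=I$ give $2\alpha(1-\alpha)/n\le\gamma\le4\alpha(1-\alpha)/n$. For $\epsilon\le1/(nd)$ we obtain, with absolute constants,
\[
T(\epsilon)=\Theta\left(\Big(\frac1\lambda+\frac n{1-\alpha}\Big)\frac{\log(1/\epsilon)}\alpha\right),\qquad K(\epsilon)=\Theta\left(\frac{\log(1/\epsilon)}{\alpha(1-\alpha)\lambda}\right).
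\]
Consider a cycle in which each agent chooses a neighbor uniformly, and take $\alpha=1-n^{-2}$. Then $T(\epsilon)$ has order $n^3\log(1/\epsilon)$, while $K(\epsilon)$ has order $n^5\log(1/\epsilon)$.

\subsection{The best step size on regular graphs of large degree}
Keep the identity weights, and let each agent choose a neighbor uniformly in a connected $\Delta$-regular graph. Let $\beta$ be the spectral gap of the transition matrix ${\rm P}=[{\rm P}_{ij}]$. Then $\xi=1/\Delta$ and $\lambda=2\beta/n$. On each entry of the blocks, the local Laplacian acts as
\[
\frac{2\alpha}n\big[(I-{\rm P})+(1-\alpha)(I+{\rm P})\big],
\]
so $\gamma=4\alpha(1-\alpha)/n$. Uniformly over all such graphs and all $0<\alpha<1$, as $\Delta\to\infty$,
\[
g=\big(1+O(\Delta^{-1/2})\big)\frac{4\alpha}n\min\{\beta,1-\alpha\},\qquad\text{whereas}\qquad h=\frac{4\alpha}n\,\beta(1-\alpha).
\]
The product in the one-step rate is replaced by a minimum. By Theorem~\ref{thm:crit}, there is no consensus for $\alpha\ge1$. Hence $\alpha=\max\{\frac12,1-\beta\}$ maximizes the mean-square rate up to a factor $1+O(\Delta^{-1/2})$. The bound \eqref{old} would always suggest $\alpha=\frac12$.

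\subsection{Step sizes far beyond the critical one}
Let $d=1$. Join two complete graphs, each with $n/2$ agents and unit weights, by one link of weight $w=n^{1/3}$. Each agent chooses a neighbor uniformly. Then $a=w$, $D_i\ge1/n$ and $\xi=O(w/n)$. The vector that equals $1$ on one clique and $-1$ on the other shows that $h\le0$ for all $\alpha\ge1/w$. The one-step estimate thus gives nothing beyond $1/a$.

For $Y\in\mathbb D$, the inequality $(Y_i+Y_j)^2\le2Y_i^2+2Y_j^2$ gives
\[
\cQ(Y)\le2\sum_i\big(D_i+O(w^2/n^2)\big)Y_i^2\le\big(1+O(w^2/n)\big)\cF(Y).
\]
Also $\cQ(I)\ge\cF(I)$, because all nonzero weights are at least one. So $\aloc\to1$ and $\xi a\aloc=O(n^{-1/3})$. By Theorem~\ref{thm:step}, $\ams\to1$, although $1/a=n^{-1/3}$.

At $\alpha=\frac12$, \eqref{gms} and \eqref{Tg} give $T(1/n)=O(\lambda^{-1}\log n)$. For every $\alpha\le1/a$, Theorem~\ref{thm:time} gives $T(1/n)=\Omega(n^{1/3}\lambda^{-1}\log n)$. The enlarged range therefore reduces the consensus time itself by a factor of order at least $n^{1/3}$.

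\subsection{Sharpness of the dependence on $\xi$}
Take the path $1$--$2$--$3$ with uniform choice of neighbors, $d=2$ and $\alpha=1$. For small $\varphi>0$, let $A_{12}=A_{21}={\rm diag}(1,\varphi^2)$, and let $A_{23}=A_{32}$ be this matrix rotated by the angle $\varphi$. Then $a=1$, $M_{ij}=A_{ij}/2$, $\xi=\varphi^{-2}$ and $\lambda\ge\varphi^2/2$.

We first bound $\gamma$ from below. For a weight $A$, the form $q_A(B)=\tr(BAB(I_2-A))$ on symmetric matrices satisfies $0\le q_A(B)\le\tr(BAB)$. By \eqref{local} and the parallelogram identity, $\cE(Y)\ge q_{A_{12}}(Y_2)+q_{A_{23}}(Y_2)$. If $Y_2$ has diagonal entries $s,t$ and off-diagonal entry $z$, this gives
\[
\cE(Y)\ge(1-\varphi^2)\Big[z^2+\varphi^2t^2+\big(z\cos2\varphi+\tfrac12(t-s)\sin2\varphi\big)^2\Big].
\]
The first terms of \eqref{local} also give $\cE(Y)\ge\frac12\varphi^2(\fn{Y_1-Y_2}^2+\fn{Y_3-Y_2}^2)$. Together these bounds imply $\varphi^2\fn Y^2=O(\cE(Y))$. Hence $m=\Omega(\varphi^2)$.

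Next we bound $g$ from above. Let $v_{ij}$ and $v'_{ij}$ be unit eigenvectors of $A_{ij}$ for the eigenvalues $1$ and $\varphi^2$. Let $X\in\mathbb S$ be the orthogonal projection onto the span of $b_{12}\otimes v_{12}$ and $b_{23}\otimes v_{23}$. The Gram matrix of these two vectors is at least $I_2$, and their inner products with $b_{ij}\otimes v'_{ij}$ are $0$ and $\pm\sin\varphi$. So $\|X(b_{ij}\otimes v'_{ij})\|\le\varphi$. On each link it follows that $2\tr(XL_{ij}X)\le4+2\varphi^4$ and $\tr(XL_{ij}XL_{ij})\ge4$. As $\fn X^2=2$, we get $g\le\varphi^4$.

Thus $m/g=\Omega(\xi)$, and the factor $C_\xi$ in Theorem~\ref{thm:rate} has the best possible order for large $\xi$.

\section{Conclusion}\label{sec:con}
Under the null space condition, the mean-square rate of randomized matrix weighted consensus at any step size up to $1/a$ is determined by two sparse matrices, within a factor that depends only on $\xi$. The expected Laplacian governs the mean error, and the local Laplacian governs the variance held by single agents. The same reduction decides whether $1/a$ can be exceeded, and it bounds the mean-square stability threshold from both sides. Two questions remain open. One is the order of the consensus time near the critical step size when $\epsilon$ is fixed and $n$ grows, where our bounds differ by a logarithmic factor. The other is whether, and how far, almost sure convergence extends beyond $\ams$ on a given network.

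\appendices

\section{Proof of Lemma~\ref{lem:ms}}\label{app:ms}
Let $\phi$ be a unit eigenvector of $\LM$ for $\lambda$. Then $g\le\cE(\phi\phi^\top)\le\alpha\cF(\phi\phi^\top)=2\alpha\lambda$. The matrix $I-W_{ij}^2$ has rank at most $d$ and eigenvalues at most one. Hence $\cE(\Pi)=\sum_{i,j}p_{ij}\tr(I-W_{ij}^2)\le d$. Since $\fn\Pi^2=(n-1)d$, we get $g\le1/(n-1)$.

The operator $\mathcal T$ is self-adjoint on $\mathbb S$, and its largest eigenvalue is $1-g$. Write $X=X_+-X_-$ for the decomposition into positive and negative parts, and put $|X|=X_++X_-$. As $\mathcal T$ preserves positive semi-definiteness,
\[
|\langle X,\mathcal T(X)\rangle|\le\langle|X|,\mathcal T(|X|)\rangle .
\]
The matrices $X$ and $|X|$ have the same Frobenius norm. So $\mathcal T$ has operator norm $1-g$ on $\mathbb S$, and it has an eigenvector $X_0\succeq0$ of trace one for the eigenvalue $1-g$.

By independence, $\Ex\|y(k)\|^2=\langle\Pi,\mathcal T^k(y(0)y(0)^\top)\rangle$. The Cauchy--Schwarz inequality gives the upper bound in \eqref{ms}. The matrix $X_0$ is a convex combination of matrices $yy^\top$ with unit vectors $y\in{\rm range}(\Pi)$, and $\langle\Pi,\mathcal T^k(X_0)\rangle=(1-g)^k$. This gives the lower bound.

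If $g\le0$, then the sum of $\Ex\|y(k)\|^2$ over an orthonormal basis of initial errors is at least one for every $k$. Mean-square convergence then fails for some basis vector. If $g>0$, then $\Ex\sum_k\|y(k)\|^2<\infty$, which gives convergence in mean square and almost surely. Finally, Markov's inequality gives
\[
{\rm P}\big(\|y(k)\|\ge\epsilon\|y(0)\|\big)\le\epsilon^{-2}\sqrt{nd}\,e^{-gk},
\]
and \eqref{Tg} follows. \done

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}
Define
\[
G_i=D_i^{-1}\sum_{j\ne i}M_{ij}X_{ji},\qquad Z_{ii}=\tfrac12(G_i+G_i^\top),\qquad Z_{ij}=X_{ij}\quad(i\ne j).
\]
Then $Y=X-Z\in\mathbb D$. We use repeatedly the inequality
\begin{equation}\label{cs}
\Big\|\sum_jB_jH_j\Big\|_{\rm F}^2\le\Big\|\sum_jB_jB_j^\top\Big\|\,\sum_j\fn{H_j}^2,
\end{equation}
which follows by viewing the sum as a block row times a block column. The proof has two parts.

{\flushleft 1) \emph{Proof of \eqref{dec1}.}} Fix $i$, and abbreviate $M_j=M_{ij}$ and $D=D_i$. The indices $j$ and $l$ range over $V\setminus\{i\}$. Put
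\[
R_{jl}=X_{ji}-X_{jl}\quad(j\ne l),\qquad R_{jj}=\tfrac12N_{ij},\qquad \eta_i=\sum_{j,l}\fn{R_{jl}M_l^{1/2}}^2 .
\]
The symmetry of $X$ gives
\begin{equation}\label{id}
X_{ji}-X_{il}=R_{jl}-R_{lj}^\top\qquad\text{for all }j,l .
\end{equation}
Indeed, for $j\ne l$ we have $R_{lj}^\top=X_{il}-X_{jl}$, and for $j=l$ we have $\frac12(N_{ij}-N_{ij}^\top)=X_{ji}-X_{ij}$.

Multiply \eqref{id} by $D^{-1}M_j$ on the left and by $M_l^{1/2}$ on the right, and sum over $j$. Since $\sum_jD^{-1}M_j=I_d$,
\[
(G_i-X_{il})M_l^{1/2}=\sum_jD^{-1}M_j\big(R_{jl}M_l^{1/2}\big)-\Big[\sum_jD^{-1}M_j^{1/2}\big(R_{lj}M_j^{1/2}\big)^\top\Big]M_l^{1/2}.
\]
We have
\begin{equation}\label{xi}
\sum_jD^{-1}M_j^2D^{-1}\preceq\max_j\|M_j\|\,D^{-1}\preceq\xi I_d .
\end{equation}
By \eqref{cs}, the first term on the right has squared Frobenius norm at most $\xi\sum_j\fn{R_{jl}M_l^{1/2}}^2$. For the second term, note that $\sum_jD^{-1}M_jD^{-1}=D^{-1}$. Its squared Frobenius norm is therefore at most
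\[
\|M_l\|\,\|D^{-1}\|\sum_j\fn{R_{lj}M_j^{1/2}}^2\le\xi\sum_j\fn{R_{lj}M_j^{1/2}}^2 .
\]
Each of these two bounds sums over $l$ to $\xi\eta_i$. Thus the function
\[
r_i(B)=\sum_l\fn{(B-X_{il})M_l^{1/2}}^2,\qquad B\in\mathbb{R}^{d\times d},
\]
satisfies $r_i(G_i)\le4\xi\eta_i$.

The function $r_i$ is convex, and it attains its minimum at $B=\sum_lX_{il}M_lD^{-1}=G_i^\top$. Hence
\[
r_i(Z_{ii})\le\tfrac12\big(r_i(G_i)+r_i(G_i^\top)\big)\le r_i(G_i)\le4\xi\eta_i .
\]
Summing over $i$ gives $\Fin(Z)=2\sum_ir_i(Z_{ii})\le8\xi\sum_i\eta_i$. In $\sum_i\eta_i$, each unordered pair $\{i,l\}$ occurs twice. By \eqref{in},
\[
\sum_i\eta_i=\Fout(X)+\frac12\sum_{i<l}\fn{N_{il}M_{il}^{1/2}}^2\le\cF(X)-\frac1a\cQ(X).
\]
This proves \eqref{dec1}.

{\flushleft 2) \emph{Proof of \eqref{dec2}.}} Since $X=\Pi Z+\Pi Y$, we have $\fn X^2\le2(\fn{\Pi Z}^2+\fn Y^2)$.

For the other bound, \eqref{cs} and \eqref{xi} give
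\[
\sum_i\fn{Z_{ii}}^2\le\sum_i\fn{G_i}^2\le\xi\sum_i\sum_{j\ne i}\fn{X_{ji}}^2\le\xi\fn Z^2 .
\]
As $Y$ is block diagonal, it follows that $|\langle Z,Y\rangle|\le\sqrt\xi\,\fn Z\fn Y$. Therefore
\begin{equation}\label{orth}
\fn X^2\le(1+\sqrt\xi)\big(\fn Z^2+\fn Y^2\big).
\end{equation}
From $\Pi_0X=0$ we get $\Pi_0Z=-\Pi_0Y$, so $\fn Z^2=\fn{\Pi Z}^2+\fn Y^2/n$. Finally, $\xi\ge1/(n-1)$ implies $1/n\le\sqrt\xi$. Inserting these facts in \eqref{orth} completes the proof. \done

\section{Proof of Theorem~\ref{thm:step}}\label{app:step}
Let $X\in\mathbb S$, and write $X=Y+Z$ as in Lemma~\ref{lem:dec}.

{\flushleft 1) \emph{The thresholds.}} The second inequality is $\ams\le\aloc$. For the first, put
\[
\omega=1-\frac1{a\aloc}\in[0,1],\qquad \mathcal J=\cF-\frac1a\cQ,\qquad \mathcal J_{\rm in}=\Fin-\frac1a\cQ .
\]
By \eqref{in}, $0\le\mathcal J_{\rm in}\le\Fin$. By the definition of $\aloc$, and because $\Fout(Y)=0$, we have $\omega\Fin(Y)\le\mathcal J_{\rm in}(Y)$. Two applications of the triangle inequality, together with \eqref{dec1}, give
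\[
\sqrt{\omega\Fin(X)}\le\sqrt{\mathcal J_{\rm in}(Y)}+\sqrt{\Fin(Z)}\le\sqrt{\mathcal J_{\rm in}(X)}+2\sqrt{8\xi\mathcal J(X)} .
\]
Square this inequality and add $\omega\Fout(X)\le\Fout(X)$. We obtain
\[
\omega\cF(X)\le\big(1+2\sqrt{8\xi}\big)^2\mathcal J(X)\le C_\xi\,\mathcal J(X).
\]
Choosing $X$ to maximize $\cQ/\cF$ gives $\omega\le C_\xi\big(1-1/(a\ams)\big)$, which is the claim.

{\flushleft 2) \emph{The rate.}} Since $\alpha<\aloc$, we have $\gamma>0$. The upper bound was established in the proof of Theorem~\ref{thm:rate}.

Put $\sigma=1-\alpha/\aloc$, $t=\sqrt{8\xi a\alpha}$ and $f=\cF(X)$. Then $11t/\sigma\le\delta<1$, so $t<1/11$. By \eqref{dec1}, \eqref{in} and $a\alpha\ge1$, both $\Fin(Z)$ and $\alpha\cQ(Z)$ are at most $t^2f$. The triangle inequalities for $\Fin^{1/2}$ and $\cQ^{1/2}$ give
\begin{align*}
\cF(Z)&\le\Fout(X)+t^2f,\\
\cF(Y)&\le\Fin(X)+(2t+t^2)f\le(1+t)^2f,\\
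\alpha\cQ(X)&\le\alpha\cQ(Y)+(2t+3t^2)f .
\end{align*}
The last line uses $\alpha\cQ(Y)\le\cF(Y)\le(1+t)^2f$. Adding these inequalities,
\[
\Lambda:=\alpha\cF(Z)+\cE(Y)\le\cE(X)+(4t+5t^2)\alpha f\le\cE(X)+5t\alpha f .
\]
We also have $\Lambda\ge\sigma\alpha\big(\cF(Z)+\cF(Y)\big)\ge\sigma\alpha f/2$. Hence $\cE(X)\ge(1-10t/\sigma)\Lambda$.

Inequality \eqref{low} holds for every step size. With \eqref{dec2} and $2\sqrt\xi\le t$, it gives
\[
\Lambda\ge\frac{m\fn X^2}{(1+\sqrt\xi)^2}\ge(1-t)\,m\fn X^2 .
\]
Therefore $g\ge(1-11t/\sigma)m\ge(1-\delta)m$.

{\flushleft 3) \emph{The limit.}} Fix $0<s<1$ and put $\alpha=s\aloc$. If $\alpha<1/a$, then $\alpha<\ams$. Otherwise $\delta\le32\sqrt{\xi a\aloc}/(1-s)$, which is eventually less than one. Part 2 then gives $g>0$, so again $\alpha<\ams$. Thus $s<\ams/\aloc\le1$ eventually, for every $s<1$. \done

\section{Proof of Theorem~\ref{thm:NL}}\label{app:NL}
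The upper bound follows by taking $X=\phi\phi^\top$, where $\phi$ is a unit eigenvector for $\lambda_f$.

For the lower bound, let $X$ be symmetric and supported on the follower coordinates. Define $Z$ and $Y$ as in Appendix~\ref{app:dec}, but with $Z_{ii}=0$ for every beacon $i$. For a beacon, all blocks $X_{il}$ vanish, so $r_i(Z_{ii})=0$. For a follower, the estimates of Appendix~\ref{app:dec} apply with $\xi_f$ in place of $\xi$. The derivations of \eqref{dec1} and \eqref{orth} used only the symmetry of $X$ and the invertibility of the $D_i$ concerned. Hence
\[
\Fin(Z)\le8\xi_f\big(\cF(X)-\cQ(X)\big),\qquad \fn X^2\le\min\big\{2,1+\sqrt{\xi_f}\big\}\big(\fn Z^2+\fn Y^2\big).
\]
As in the proof of Theorem~\ref{thm:rate}, the first inequality implies
\[
\alpha\cF(Z)+\cE(Y)\le\big(1+4\sqrt{\xi_f}\big)^2\cE(X).
\]

Both $Z$ and $Y$ are supported on the followers. So $\cF(Z)\ge2\lambda_f\fn Z^2$. Keeping only the first terms of \eqref{local} gives
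\[
\cE(Y)\ge\alpha\sum_{i<j}\fn{M_{ij}^{1/2}(Y_i-Y_j)}^2\ge\alpha\lambda_f\fn Y^2 .
\]
The last step applies the definition of $\lambda_f$ to the vector with blocks $Y_iv$, for each $v$ in an orthonormal basis of $\mathbb{R}^d$. Combining these inequalities, and bounding the constant as in the proof of Theorem~\ref{thm:rate}, we obtain $\alpha\lambda_f\fn X^2\le(1+7\sqrt{\xi_f})^2\cE(X)$. \done

\end{document}
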